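# On the Permanent Herdability of Continuous-Time Linear Systems and Signed Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A herdable system can be brought above any positive threshold, but it may be impossible to keep it there. We call a pair $(A,B)$ *permanently herdable* if, from every initial state, some input keeps all state variables above the threshold from some time on. For continuous-time systems with unconstrained inputs, we characterize this property through finitely many exponential-polynomial trajectories, and deduce that it is decidable for rational data. A signed leader/follower network has the property for *some* weights if and only if every follower is reachable from a leader and receives a positive arc. For undirected trees of any depth, with a single leader and no self-loops, we determine all sign patterns that have the property for *all* weights.

## 1 Introduction

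In many applications the state of a system only has to exceed a threshold. A population must avoid extinction, or a product must retain a share of the market. Herdability, introduced by Ruf, Egerstedt and Shamma [9,10], formalizes this goal by asking that all state variables can be made large at one time instant. However, a species that exceeds its threshold at a single instant has not been saved. De Pasquale and Valcher [3] motivate their study of balanced networks and trees partly by the need to maintain populations. This suggests a question about the networks they consider: once the agents have been herded, can the leaders keep them above the threshold? Even controllability does not guarantee it.

To our knowledge, the literature on herdability deals only with reaching the positive orthant. Sufficient conditions based on signed walks are given in [9,10,11], and leader selection is studied in [7]. Herdability for some choice of the weights is investigated in [8]. In [3], sufficient conditions are obtained for clustering balanced graphs and for undirected trees with one leader, and trees of depth at most two are characterized.

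Staying in a cone is a classical subject in other settings. Holdability [2] asks that every state of the cone can be kept in it. Eigenvectors in cones play a central role for convex processes [1] and for linear programs without inputs [12]. The closest result to ours is due to Karimov, Ouaknine and Worrell [6] (see also [15]). They prove that a discrete-time loop defined by linear inequalities over the reals has an exponential-polynomial infinite run whenever it has an infinite run. That theorem concerns one sequence, whose initial state can be chosen. Here time is continuous, the input is any locally integrable function, and every initial state must be handled, so uncontrollable and possibly oscillating motions must be dominated too. Our proofs do not use [6] or [15].

In this paper we characterize permanent herdability for all continuous-time pairs $(A,B)$, and then study the two classes of networks considered in [3]. The conclusions of [3] ask for conditions that depend only on the signs of the edges. For permanent herdability of undirected single-leader trees, we obtain such conditions, and they are necessary and sufficient at any depth.

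Section 2 contains the definitions and Section 3 the general characterization. Section 4 deals with networks with $m$ leaders, and Section 5 with trees. Section 6 concludes the paper. The technical lemmas are proved in the Appendix.

## 2 Preliminaries and definition of permanent herdability of a pair $(A,B)$

We write $[k,n]$ for $\{k,\dots,n\}$, $e_i$ for the canonical vectors, $\mathbf 1$ for the all-ones vector, and $v_J$ for the restriction of $v$ to the index set $J$. The notation $v\ge0$ ($v\gg0$) means that all entries are nonnegative (positive). "Eventually" means for all sufficiently large $t$.

The graph $\mathcal G(A)$ has an arc from $j$ to $i$, of weight $[A]_{ij}$, when $[A]_{ij}\neq0$. It is *clustering balanced* if its nodes split into clusters so that arcs within clusters are positive and arcs between clusters are negative. With two clusters it is *structurally balanced*.

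Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. A *trajectory* is a solution on $[0,\infty)$ of
$$\dot x=Ax+Bu$$
with $u$ locally integrable. We set
$$\mathcal C={\rm Im}\,[B\ \ AB\ \cdots\ A^{n-1}B],\qquad H(s)=(sI-A)^{-1}B,\qquad \hat x_i(s)=\int_0^\infty e^{-st}x_i(t)\,dt .$$
The *uncontrollable eigenvalues* are those of the map induced by $A$ on $\mathbb R^n/\mathcal C$. The pair is herdable if and only if $\mathcal C$ contains a vector $v\gg0$ [10, Corollary 1].

**Definition 1.** The pair $(A,B)$ is *permanently herdable* if, for every $x(0)$ and every $h>0$, there are an input and a time $t_f$ such that $x(t)\ge h\mathbf 1$ for all $t\ge t_f$.

By linearity it suffices to consider $h=1$. Neither the input nor the state is required to be bounded.

**Definition 2.** A *mode* with exponent $\lambda\in\mathbb C$ is a function $w(t)=e^{\lambda t}\pi(t)$, where $\pi\in\mathbb C[t]^n$ has degree less than $2n$, such that $\dot w-Aw$ takes values in the complex span of the columns of $B$. It is a *$\mathcal C$-mode* if $\lambda$ and $\pi$ are real and $w$ takes values in $\mathcal C$.

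For $\rho\in\mathbb R$, we denote by $\mathcal Y_\rho$ the set of eventually nonnegative finite sums of $\mathcal C$-modes with exponents at least $\rho$.

## 3 Permanent herdability of general pairs $(A,B)$

**Proposition 3.** *The pair $(A,B)$ is permanently herdable if and only if there is a sum $y$ of at most $n$ $\mathcal C$-modes, with nonnegative exponents, such that:*

*a) every entry of $y$ is eventually positive;*

*b) $\mathbb C^n$ is spanned by $\mathcal C$ and the initial values of the modes $w$ that satisfy $|w_i(t)|=O(y_i(t))$, as $t\to\infty$, for every $i$.*

*Proof. Sufficiency.* Given $x_0\in\mathbb R^n$, condition b) provides a finite sum $w$ of modes with $|w_i|=O(y_i)$ and $x_0-{\rm Re}\,w(0)\in\mathcal C$. Since the exponents of $y$ are nonnegative, $\liminf y_i>0$. For large $M$, the trajectory $x=My+{\rm Re}\,w$ is therefore eventually above $h\mathbf 1$. As $x_0-x(0)\in\mathcal C$, some trajectory starting from $x_0$ coincides with $x$ for $t\ge1$.

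*Necessity.* Choose trajectories starting from $\pm e_k$, $k\in[1,n]$, that are all above $\mathbf 1$ for $t\ge T$, and move the time origin to $T$. The resulting trajectories $x^{k,\pm}$ satisfy $x^{k,\pm}(0)\in\pm e^{AT}e_k+\mathcal C$. Hence the vectors $x^{k,+}(0)$ span $\mathbb R^n$ together with $\mathcal C$. The sum $x$ of all $2n$ trajectories satisfies $x(0)\in\mathcal C$ and $x\ge x^{k,+}\ge\mathbf 1$.

Apply Lemma 14 to $x$, with $\rho=0$ and with each nonnegative real part $\rho$ of an eigenvalue of $A$. Let $y\in\mathcal Y_0$ be the sum of the functions obtained. Since $\hat x_i(\varepsilon)\ge1/\varepsilon$, the function obtained for $\rho=0$ has no identically zero entry. This proves a).

To prove b), fix $k$ and set $\tilde x=x^{k,+}$ and $g(s)=(sI-A)^{-1}\tilde x(0)$. For each eigenvalue $\lambda$ of $A$ we construct a rational solution $(\xi,\upsilon)$ of
$$(sI-A)\xi(s)-B\upsilon(s)=\tilde x(0). \tag{1}$$
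If ${\rm Re}\,\lambda<0$, take $\xi=g$ and $\upsilon=0$.

Otherwise, let $J$ and $d_i$ be given by Lemma 14 for $\rho={\rm Re}\,\lambda$, and put $\Delta(s)={\rm diag}\{(s-\lambda)^{d_i}\}_{i\in J}$. The Laplace transform of $\tilde x_i$ at $\lambda+\varepsilon$ has modulus at most $\hat x_i(\rho+\varepsilon)=O(\varepsilon^{-d_i})$, for $i\in J$. Let the rows of the polynomial matrix $P$ be a basis of the left kernel of $\Delta H_J$, chosen so that $P(\lambda)$ has full row rank. By Lemma 12, $P\Delta g_J$ is bounded at $\lambda+\varepsilon$ as $\varepsilon\downarrow0$, so it has no pole at $\lambda$.

The matrix $P$ has a rational right inverse $P^+$ with no pole at $\lambda$. Set $\xi_J=\Delta^{-1}P^+P\Delta g_J$, or $\xi_J=0$ if the kernel is trivial. Then $\xi_J\in g_J+H_J\,\mathbb C(s)^m$, so (1) can be solved for the remaining unknowns. For $i\in J$, the pole of $\xi_i$ at $\lambda$ has order at most $d_i\le n$. The minors of $[\,sI-A\ \ B\,]$ have degree at most $n$, so Cramer's rule gives a solution whose pole at $\lambda$ has order at most $2n$.

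By (1), $w^\lambda(t)={\rm Res}_{s=\lambda}\,e^{st}\xi(s)$ is a mode, and the bounds on the poles give $|w^\lambda_i|=O(y_i)$ for all $i$. Moreover, $\xi-g=H\upsilon$ takes values in the complex span of $\mathcal C$. Modulo this span,
$$\sum_\lambda w^\lambda(0)\equiv\sum_\lambda{\rm Res}_{s=\lambda}\,g(s)=\tilde x(0),$$
which proves b).

Finally, merge the modes of $y$ with equal exponents, and discard those that dominate in no entry. At most $n$ remain. $\square$

**Remark 4.** Proposition 3 has three immediate consequences.

i) Conditions a) and b) involve at most $2n$ modes of bounded degree. They amount to a Boolean combination of polynomial conditions on the exponents and coefficients. By the Tarski–Seidenberg theorem, permanent herdability is decidable for rational $A$ and $B$.

ii) Suppose that $s\ge0$ exceeds the real parts of all uncontrollable eigenvalues, and that $(sI-A)v\in{\rm Im}\,B$ for some $v\gg0$. Then the pair is permanently herdable. Indeed, $v\in\mathcal C$, and $y=e^{st}v$ dominates the free motions associated with the uncontrollable eigenvalues.

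iii) If the pair is permanently herdable, let $e^{st}t^kv$ be the fastest growing term of $y$. Then
$$s\ge0,\qquad 0\ne v\ge0,\qquad v\in\mathcal C,\qquad (sI-A)v\in{\rm Im}\,B .$$
We call $(s,v)$ a *leading pair*. Every real uncontrollable eigenvalue $\lambda$ satisfies $\lambda\le s$. To see this, take a corresponding left eigenvector $\xi\perp\mathcal C$. By b), some mode $w$ dominated by $y$ has $\xi^\top w(t)=e^{\lambda t}\xi^\top w(0)\neq0$.

**Example 5.** One exponential need not suffice. Let $B=e_1$, and let $\mathcal G(A)$ have undirected edges $\{1,2\},\{1,3\},\{2,4\},\{3,5\}$ with weights $1,-1,b,c$, where $b>c>0$. The pair is controllable. A strictly positive trajectory $e^{st}v$ would require $b^2<s^2<c^2$, which is impossible. Nevertheless, Proposition 3 applies with
$$y=e^{bt}(e_2+e_4)+e^{ct}(e_3+e_5)+(e_1-e_4/b+e_5/c).$$

## 4 Permanent herdability of pairs $(A,B)$ corresponding to a network with $m$ leaders

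Let the leaders be the nodes in $[1,m]$, so that
$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix}.$$
Self-loops are allowed in this section and count as incoming arcs. We first determine which signed graphs are compatible with permanent herdability.

**Proposition 6.** *A signed directed graph admits weights that make $(A,B)$ permanently herdable if and only if:*

*i) every follower is reachable from a leader;*

*ii) every follower has a positive incoming arc.*

*The same holds for undirected graphs with symmetric weights.*

*Proof.* An unreachable follower stays at zero when $x(0)=0$. A reachable follower $i$ with no positive incoming arc satisfies $\dot x_i\le\sum_j[A]_{ij}<0$ as long as $x\ge\mathbf 1$. So both conditions are necessary.

Conversely, by ii) there is a matrix $\bar A$ with the given signs whose follower rows have positive sums. In the undirected case we take it symmetric. Let $\Delta$ be the diagonal matrix of these sums. The polynomial $\det(\bar A_{22}-\Delta)$ in the weights is not identically zero: retaining only a spanning forest rooted at the leaders gives, up to sign, the product of its weights. We may thus assume that $\bar A_{22}-\Delta$ is nonsingular.

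For $v$ near $\mathbf 1$, define $D_i=[\bar Av]_i/v_i>0$ for each follower $i$. The Jacobian of this map at $\mathbf 1$, with respect to the follower entries of $v$, is $\bar A_{22}-\Delta$. Letting $D_1,\dots,D_m>0$ be arbitrary, we obtain an open set of matrices $D={\rm diag}\{D_1,\dots,D_n\}$. By Lemma 15, for one of them $A=D^{-1}\bar A$ has no nonzero uncontrollable eigenvalue. Since $(I-A)v\in{\rm Im}\,B$, Remark 4 ii) applies.

In the undirected case, use $D^{-1/2}\bar AD^{-1/2}$. It is obtained from $A$ by a positive diagonal change of coordinates, which preserves permanent herdability. $\square$

We next consider the configuration of [3, Proposition 3], in which the leaders form one cluster. With two clusters the weights play no role.

**Proposition 7.** *Assume that $\mathcal G(A)$ is structurally balanced and that the leaders form one of the two clusters. Then $(A,B)$ is permanently herdable if and only if conditions i) and ii) of Proposition 6 hold.*

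*Proof.* Only sufficiency remains to be shown. We have $A_{22}\ge0$ and $A_{21}\le0$. By i), the controllability matrix of $(A_{22},A_{21})$ is nonpositive and has no zero row, so this pair is herdable. By [3, Proposition 16], this is equivalent to herdability of $(A,B)$.

By ii), there is $M\ge1$ with $MA_{22}\mathbf 1+A_{21}\mathbf 1\ge0$. Since $\mathcal C$ contains ${\rm Im}\,B$ and a strictly positive vector, we can bring the leaders to $1$ and the followers above $M$. We then hold the leaders at $1$. The follower vector minus $M\mathbf 1$ obeys a system with state matrix $A_{22}\ge0$ and nonnegative forcing, so it stays nonnegative. $\square$

**Example 8.** With three clusters the weights do matter. Take leaders $1,2$ and followers
$$\dot x_3=x_3-\gamma x_4-x_1,\qquad \dot x_4=x_4-\gamma x_3-x_2,\qquad\gamma>0 .$$
The pair is controllable and satisfies the hypotheses of [3, Proposition 3]. If $\gamma<1$, it is permanently herdable by Remark 4 ii), with $s=0$ and $v=(1-\gamma,1-\gamma,1,1)^\top$. If $\gamma\ge1$ it is not, because $\dot x_3+\dot x_4\le-2$ whenever $x\ge\mathbf 1$.

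## 5 Permanent herdability of pairs $(A,B)$ with $\mathcal G(A)$ an undirected tree with a single leader

**Assumption.** The matrix $A$ is symmetric with zero diagonal, $\mathcal G(A)$ is a tree, and $B=e_1$.

We root the tree at the leader. For a follower $i$, let $a_i$ be the weight of the edge to its parent ${\rm par}(i)$. Let $T_i$ be the subtree formed by $i$ and its descendants; it does not contain the edge of weight $a_i$. A follower is a *leaf* if it has no children, and is *inner* otherwise. A *fork* is a node, possibly the leader, with at least two inner children.

Three kinds of sign patterns will occur.

- A subtree $T_c$ is *positive* if all its edges are positive.
- A subtree $T_c$ is *matched* if its positive edges form disjoint stars that cover all its nodes, and the tips of each star with two or more edges have degree one in $T_c$. The basic case is a perfect matching.
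- The tree is *alternating* if, for every follower $i$, we have $a_i<0$ exactly when $i$ has a child $c$ with $a_c>0$. This rule determines the signs from the leaves upwards.

By Proposition 6, a tree is permanently herdable for some weights if and only if every follower is incident with a positive edge. The next result describes the trees for which all weights work.

**Proposition 9.** *Under the Assumption, the pair is permanently herdable for all weights with the given signs if and only if $a_i>0$ for every leaf $i$, and at least one of the following holds.*

*(I) The tree has no fork and is alternating.*

*(II) There is a node $z$, at distance $d\le2$ from the leader, with at least one inner child and no fork among its proper ancestors, such that:*

- *a) the edges from $z$ to its inner children have a common sign $\eta$; if $d\ge1$, then $a_z$ has sign $-\eta$; if $d=2$, then $z$ is the only child of its parent $p$, and $a_p>0$;*
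- *b) either $T_c$ is positive for every inner child $c$ of $z$, or the tree has no fork and $T_c$ is matched for the inner child $c$ of $z$.*

*Proof. Sufficiency.* Since $A$ is symmetric, $\mathcal C^\perp$ is spanned by eigenvectors $\xi$ that vanish at the leader. Each gives a mode $e^{\lambda t}\xi$. If $\lambda\ne0$, the eigenvector equations show that $\xi$ vanishes at all nodes down to and including the first fork, and at their leaves. In particular, without forks the only possible uncontrollable eigenvalue is $0$.

In case (I), define $r_i=s-\sum_c a_c^2/r_c$ from the leaves upwards, the sum being over the children of $i$. By induction, as $s\downarrow0$, $r_i$ is asymptotic to a positive multiple of $s$ if $a_i>0$, and of $-1/s$ if $a_i<0$. For small $s>0$, the vector defined by $v_1=1$ and $v_i=a_iv_{{\rm par}(i)}/r_i$ is therefore strictly positive. It satisfies $(sI-A)v\in{\rm Im}\,B$, so Remark 4 ii) applies.

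In case (II), let $c$ range over the inner children of $z$. Let $U$ be the union of the subtrees $T_c$, let $A_U$ be the corresponding principal submatrix, and put $b=\sum_ca_ce_c$. By Lemma 16, each $T_c$ has a simple eigenvalue $\mu_c>0$ with a strictly positive eigenvector. If the tree has a fork, $\mu_c$ is the spectral radius of $T_c$.

For each value $\mu$ taken by the $\mu_c$, let $v^\mu$ be the orthogonal projection of $\eta b$ onto the $\mu$-eigenspace of $A_U$. It is strictly positive on $T_c$ if $\mu_c=\mu$, and zero there if $\mu_c<\mu$. Also, $b^\top v^\mu$ has sign $\eta$. Extend $v^\mu$ as follows:

- set it to zero at $z$ and at the leaves of $z$;
- if $d\ge1$, give ${\rm par}(z)$ the value $-b^\top v^\mu/a_z$;
- if $d=2$, give the leader the value $\mu v^\mu_p/a_p$;
- if $d\ge1$, give each leaf $j$ of the leader the value $a_jv_1^\mu/\mu$.

The values in the last three items are positive, and $(\mu I-A)v^\mu\in{\rm Im}\,B$. Hence $v^\mu$ is orthogonal to the eigenvectors in $\mathcal C^\perp$ with eigenvalue different from $\mu$. Those with eigenvalue $\mu$ are eigenvectors of $A_U$ orthogonal to $b$, so they are orthogonal to $v^\mu$ too. Thus $v^\mu\in\mathcal C$.

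The entry $H_z$ is not identically zero, because $[A^d]_{z1}\ne0$. Choose $0<\delta<\min_c\mu_c$, not an eigenvalue of $A$, and $v^0=\pm H(\delta)$ so that $v^0_z>0$. Then $v^0$ is also positive at the leaves of $z$. The function
$$y=e^{\delta t}v^0+\sum_\mu e^{\mu t}v^\mu$$
is eventually strictly positive, and grows like $e^{\mu_ct}$ on $T_c$. An eigenvector in $\mathcal C^\perp$ with $\lambda>0$ exists only if there is a fork, and it is supported on subtrees $T_c$ with $\mu_c\ge\lambda$. So Proposition 3 applies.

*Necessity.* The condition on the leaves follows from Proposition 6. We assume that (I) fails, so that an inner node exists, and prove (II). For each choice of the weights, $(s,v)$ denotes a leading pair.

*Step 1: forks.* Let $c,c'$ be inner children of a node $f$. Restricting trajectories shows that the tree formed by $f$, $T_c$ and $T_{c'}$, with leader $f$, is permanently herdable for all weights. In this step we work with that tree.

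Let $\Sigma$ be the diagonal matrix of the signs of the paths from $f$, so that $\Sigma A\Sigma=|A|$. Choose weights that give $T_c$ and $T_{c'}$ the same spectral radius $\lambda$. Let $\varphi,\varphi'$ be the Perron vectors of the two corresponding blocks of $|A|$, extended by zero and scaled so that $|a_c|\varphi_c=|a_{c'}|\varphi'_{c'}$. Then $\Sigma(\varphi-\varphi')$ is an eigenvector in $\mathcal C^\perp$, so $s\ge\lambda$. The follower part $\tilde v$ of $\Sigma v$ satisfies
$$(sI-|A_{22}|)\tilde v=|A_{21}|v_f .$$

If $s>\lambda$, then $v_f>0$ and $\tilde v\gg0$. If $s=\lambda$, multiplication by $\varphi^\top$ gives $v_f=0$. Hence $\tilde v=\kappa\varphi+\kappa'\varphi'$, and $v\in\mathcal C$ forces $\kappa\kappa'>0$. In both cases $v\ge0$ implies that $\Sigma$ is constant on $T_c\cup T_{c'}$. So both subtrees are positive and $a_ca_{c'}>0$.

*Step 2: positivity of $s$.* If there is a fork, we choose the weights below the first one as in Step 1. The eigenvector constructed there, extended by zero, lies in $\mathcal C^\perp$ for the whole tree. Hence $s\ge\lambda>0$, whatever the other weights are.

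Suppose that there is no fork and that $s=0$ for some weights. Then the entries of $y$ are polynomials with positive leading coefficients, and
$$a_iy_{{\rm par}(i)}=\dot y_i-\sum_{c\text{ child of }i}a_cy_c .$$
We show from the leaves upwards that $\deg y_i=\deg y_{{\rm par}(i)}+{\rm sign}\,a_i$. If some child has $a_c>0$, the right side has degree $\deg y_i+1$ and a negative leading coefficient. Otherwise, being nonzero, it has degree $\deg y_i-1$ and a positive leading coefficient. This proves the claim and shows that the tree is alternating, which was excluded. So $s>0$ for all weights.

*Step 3: choice of $z$.* Among the nodes that have an inner child and no fork as a proper ancestor, let $z$ be the one closest to the leader that satisfies b). Such nodes exist. The first fork qualifies by Step 1 and, without forks, so does the parent of the last inner node. The sign $\eta$ is well defined by Step 1. If $z$ is the leader, we are done.

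Otherwise put $p={\rm par}(z)$. By the choice of $z$, the subtree $T_z$ is not positive and, if there is no fork, it is not matched. Let $\beta_i$ be the sum of the squared weights of the edges from $i$ to its leaves. Eliminating the leaves gives, for every follower $i$,
$$a_iv_{{\rm par}(i)}=(s-\beta_i/s)v_i-\sum_{c\text{ inner child of }i}a_cv_c. \tag{2}$$

Reading (2) upwards shows that $v$ is not identically zero on $T_z$. Without forks, the same holds on $T_i$ for every inner node $i$. Moreover, $v$ cannot vanish at $z$ and at all its inner children $c$. Otherwise it would vanish on each $T_c$, by the Perron–Frobenius theorem in the positive case and by (2) in the matched case, and hence on $T_z$.

If $i$ is inner and $T_i$ is positive or matched, the eigenvector $\varphi\gg0$ of Lemma 16, extended by zero, gives
$$(s-\mu_i)\,\varphi^\top v=a_i\varphi_iv_{{\rm par}(i)}. \tag{3}$$

Let $g=a_zv_p$ be the right side of (2) for $i=z$. Apart from one exceptional case, treated in Step 6, we will fix the weights in $T_z$ so that
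$$\alpha\le s\le\omega,\qquad -\eta g>0,\qquad v_z\le K|g|, \tag{4}$$
with positive constants $\alpha,\omega,K$ that do not depend on the remaining weights.

*Step 4: proof of (4).* Let $\eta=+1$. As $T_z$ is not positive, there is no fork, and $T_c$ is matched and contains a negative edge. By (3), $s\ge\alpha:=\mu_c$. Also, $s$ is at most the spectral radius $\omega$ of $T_c$. Otherwise the Neumann series would show that the entries of $v$ on $T_c$ have the signs of the paths from $c$, one of which is negative.

If $z$ has leaves, take $\beta_z\ge2\omega^2$. Then $-g\ge sv_z+a_cv_c>0$. If $z$ has no leaves, all edges from $c$ to its children are positive, since otherwise $T_z$ would be matched. Thus $a_cv_z\le sv_c$ and $v_c>0$. Taking $a_c^2\ge2\omega^2$ gives $-g\ge a_cv_c/2\ge sv_z$. In both cases (4) holds.

Let $\eta=-1$. By (3), $s\le\omega:=\max_c\mu_c$. If there is a fork, Step 2 provides a lower bound $\alpha$. Without forks, (3) provides $\alpha=\mu_{c'}$ whenever $c$ has an inner child $c'$ with $a_{c'}>0$ and $T_{c'}$ positive or matched. Given $\alpha$, take $\beta_z\le\alpha^2/2$. Then
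$$g\ge\frac\alpha2v_z+\sum_c|a_c|v_c>0,$$
and (4) holds.

The only case left has $\eta=-1$, no fork, and $T_c$ matched, with $c$ not a tip of a star with two or more edges. This is the exceptional case.

*Step 5: (4) implies (II).* By (4), $a_z$ has sign $-\eta$ and $v_p>0$. If $p$ is the leader, we are done. Otherwise let $q={\rm par}(p)$. By (2),
$$a_pv_q=rv_p,\qquad r=s-\beta_p/s-a_z^2v_z/g .$$
For small $|a_z|$ and $\beta_p$ we have $\alpha/2\le r\le2\omega$, so $a_p>0$ and $v_q>0$. If $p$ had leaves, a large $\beta_p$ would give $r<0$, and hence $a_p<0$. So $z$ is the only child of $p$.

If $q$ were a follower, (2) would give
$$a_qv_{{\rm par}(q)}=(s-\beta_q/s-a_p^2/r)\,v_q .$$
The factor in parentheses is positive for small $a_p$ and $\beta_q$, and negative for large $a_p$. This is incompatible with a fixed sign of $a_q$. So $q$ is the leader, and (II) holds.

*Step 6: the exceptional case.* Here $z$ has no leaves, since otherwise $T_z$ would be matched. So $g=sv_z+|a_c|v_c>0$, which gives $a_z>0$ and $v_p>0$. If $p$ is the leader, (II) holds.

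Suppose that $p$ is a follower. It has leaves, since otherwise $T_p$ would be matched, against the choice of $z$. Each positive star of $T_c$ is either a single edge or a node together with its leaves. Hence the alternating rule holds at every node of $T_z$.

For the followers $i$ above $z$, we consider in turn the ratios $r_i=a_iv_{{\rm par}(i)}/v_i$. Write $\asymp$ for equality up to a factor lying between two positive constants that depend only on the weights already fixed. Since $0<s\le\omega$ and $0\le v_z/g\le1/s$, a large $\beta_p$ gives $r_p\asymp-1/s$. Higher up, if $j$ is the inner child of $i$, then $r_j\neq0$ implies $v_i>0$, and
$$r_i=s-\beta_i/s-a_j^2/r_j .$$
There are three possibilities:

- if $r_j\asymp s$, a large $|a_j|$ gives $r_i\asymp-1/s$;
- if $r_j\asymp-1/s$ and $i$ has leaves, a large $\beta_i$ gives $r_i\asymp-1/s$;
- if $r_j\asymp-1/s$ and $i$ has no leaves, then $r_i\asymp s$.

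Since $a_i$ has the sign of $r_i$, the whole tree is alternating. This contradicts the failure of (I). $\square$

**Example 10.** Consider a path with $N\ge5$ followers, led from one end, and number its edges starting from the leader. All $2^N$ sign patterns give controllable pairs. By Proposition 6, a pattern is permanently herdable for some weights exactly when the last edge is positive and no two consecutive edges are negative. The number of these patterns is the Fibonacci number $F_{N+1}$.

By Proposition 9, only six patterns (for $N$ odd) or seven (for $N$ even) work for all weights. Their sets of negative edges are $\emptyset,\{1\},\{2\},\{3\}$, together with:

- $\{2,4,6,\dots,N-1\}$ and $\{1\}\cup\{4,6,\dots,N-1\}$, if $N$ is odd;
- $\{1,3,5,\dots,N-1\}$, $\{3,5,\dots,N-1\}$ and $\{2\}\cup\{5,7,\dots,N-1\}$, if $N$ is even.

**Remark 11.** By [3, Proposition 6], a tree of depth $k$ has at least $2^k$ sign patterns that are herdable for all weights, namely those that are constant on each layer. If the tree has a fork, at most four patterns are permanently herdable for all weights, whatever its size. One is the all-positive pattern. In the others, the negative edges are those joining one node, at distance $0$, $1$ or $2$ from the leader, to its inner children.

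## 6 Conclusions

We have characterized the continuous-time pairs $(A,B)$ whose state can be kept above a positive threshold, and shown that exponential-polynomial trajectories suffice after a transient. In a network, the property is achievable by some weights exactly when every follower is reachable and receives a positive arc. On an undirected single-leader tree, requiring it for all weights leaves only the patterns of Proposition 9. Bounded trajectories, and the corresponding classification for trees with several leaders, have not been addressed.

## Appendix

The first lemma allows us to take the Laplace transform of some state variables without any growth assumption on the others or on the input. Let $\mathcal If(t)=\int_0^tf(\tau)\,d\tau$.

**Lemma 12.** *Let $x$ be a trajectory, and let $p(s)=\sum_{k=0}^dp^{(k)}s^k$ be a polynomial row vector, possibly complex, with $pH=0$. Then*
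$$\sum_kp^{(k)}\mathcal I^{d-k}x=\sum_kp^{(k)}\mathcal I^{d-k}\big(e^{At}x(0)\big). \tag{5}$$
*Suppose that $\hat x_J$ converges absolutely for ${\rm Re}\,s>\rho$. Then every such $p$ supported in $J$ satisfies, in this half-plane,*
$$p_J(s)\hat x_J(s)=p(s)(sI-A)^{-1}x(0). \tag{6}$$
*Moreover, for all but finitely many real $s>\rho$, the equation $(sI-A)\xi-B\upsilon=x(0)$ has a real solution with $\xi_J=\hat x_J(s)$.*

*Proof.* We have $x=e^{At}x(0)+(e^{At}B)*u$. The operator in (5) commutes with convolution. It annihilates $e^{At}B$, since the result has transform $s^{-d}pH=0$. This proves (5). Transforming (5) gives (6) for large ${\rm Re}\,s$, and analytic continuation extends it. Finally, for all but finitely many $s$, the values $p_J(s)$ span the left kernel of $H_J(s)$. $\square$

The next lemma uses linear programming over an ordered field of rational functions, as in [13].

**Lemma 13.** *Let $J'\subseteq J\subseteq[1,n]$ and $\rho\in\mathbb R\cup\{+\infty\}$. Suppose that, for all $s<\rho$ close enough to $\rho$, every $v\in{\rm Im}\,H(s)$ with $v_J\ge0$ has $v_{J'}=0$. Then there is a real polynomial row $p$ with $pH=0$, whose support lies between $J'$ and $J$, such that $p(s)\ge0$ for all $s<\rho$ close enough to $\rho$.*

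*Proof.* Order $\mathbb R(s)$ by the sign as $s\uparrow\rho$. By evaluation, every $v\in H\,\mathbb R(s)^m$ with $v_J\ge0$ has $v_{J'}=0$. Farkas' lemma holds over any ordered field, and gives $-\sum_{i\in J'}H_i=\sum_{i\in J}q_iH_i$ with $q_i\ge0$. Move all terms to one side and multiply by the square of a common denominator. $\square$

The following result is the core of Proposition 3. Step 3 of its proof adapts the idea behind the Pringsheim–Landau theorem on transforms of nonnegative functions [14].

**Lemma 14.** *Let $x$ be a trajectory with $x(0)\in\mathcal C$ and $x(t)\ge0$ for all $t\ge0$, and let $\rho\in\mathbb R$. There are $y\in\mathcal Y_\rho$, a set $J\subseteq[1,n]$ and integers $d_i\in[0,n]$, $i\in J$, such that:*

- *for $i\notin J$, eventually $y_i(t)\ge e^{\rho't}$ for some $\rho'>\rho$;*
- *for $i\in J$, $\hat x_i(\rho+\varepsilon)=O(\varepsilon^{-d_i})$ as $\varepsilon\downarrow0$, and $e^{-\rho t}y_i(t)$ is a polynomial of degree $d_i-1$ (zero if $d_i=0$).*

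*Proof.* Let $J(\rho)$ be the set of entries that vanish identically in all elements of $\mathcal Y_\rho$. It increases with $\rho$. Hence it takes constant values $J(\rho^-)$ and $J(\rho^+)$ just to the left and just to the right of $\rho$, and a constant value $J(\infty)$ for large $\rho$.

As $\mathcal Y_\rho$ is closed under sums, it contains an element $y^\rho$ that is eventually above $e^{\rho t}$ in all entries outside $J(\rho)$. This gives the following observation.

(D) Let $s<\rho$, and let $w$ be a $\mathcal C$-mode with exponent $s$ that is eventually nonnegative on $J(\rho)$. Then $w+y^\rho\in\mathcal Y_s$, and so $w$ vanishes on $J(s)$.

Let $P(\rho)$ be the statement that $\hat x_i(\rho)<\infty$ for all $i\in J(\rho)$.

*Step 1: $P(s)$ holds for large $s$.* If $0\le v\in{\rm Im}\,H(s)$, then $e^{st}v\in\mathcal Y_s$. So Lemma 13 applies at $+\infty$, with $J=[1,n]$ and $J'=J(\infty)$. The nonzero entries $p_i$ have degrees $n_i\le d$ and leading coefficients $c_i>0$. Put $F=\sum_ic_i\mathcal I^{d-n_i}x_i\ge0$. By (5), for some $M$,
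$$F\le M\sum_{j=1}^d\mathcal I^jF+Me^{Mt}.$$
For $s>0$ we have $\int_0^Te^{-st}\mathcal I^jF\,dt\le s^{-j}\int_0^Te^{-st}F\,dt$. For large $s$, the last integral is therefore bounded uniformly in $T$. By Tonelli's theorem, $\sum_ic_is^{n_i-d}\hat x_i(s)<\infty$.

*Step 2: if $P(s)$ holds for all $s>\rho$, then the lemma and $P(\rho)$ hold at $\rho$.* Let $J=J(\rho^+)$. For $s>\rho$ close to $\rho$ and $i\in J$, consider the linear program
$$\max\ \xi_i\quad\text{subject to}\quad(sI-A)\xi-B\upsilon=x(0),\quad\xi_J\ge0 .$$
By Lemma 12, it has a feasible point of value $\hat x_i(s)$. It is bounded, because by (D) the $\xi$-part of every recession direction vanishes on $J$.

Write the free variables as differences of nonnegative ones. The maximum is then attained at a basic solution. The basic solutions are finitely many rational functions of $s$, with denominators of degree at most $n$. Each is feasible either for all $s>\rho$ close to $\rho$ or for none. Let $(\xi,\upsilon)$ be the sum of the feasible ones. Then $(sI-A)\xi-B\upsilon$ is a constant multiple of $x(0)$, so $\xi(s)\in\mathcal C$. Moreover, $0\le\hat x_i(s)\le\xi_i(s)$ for $i\in J$.

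Thus $w={\rm Res}_{s=\rho}\,e^{st}\xi(s)$ is a $\mathcal C$-mode. For $i\in J$, let $d_i$ be the order of the pole of $\xi_i$ at $\rho$, with $d_i=0$ if there is none. If $d_i=0$, then $w_i=0$. Otherwise $e^{-\rho t}w_i$ has degree $d_i-1$ and a positive leading coefficient. By (D), $y=w+y^{\rho''}$ has the required properties for $\rho''>\rho$ close to $\rho$. For $i\in J(\rho)$ we get $d_i=0$, and monotone convergence gives $P(\rho)$.

*Step 3: $P(\rho)$ implies $P(s)$ for $s<\rho$ close to $\rho$.* By (D), Lemma 13 applies with $J=J(\rho)$ and $J'=J(\rho^-)$. Let $i$ range over the support of $p$, and write
$$p_i(\rho-\theta)=\theta^{k_i}q_i(\theta),\quad q_i(0)>0,\qquad f_i(\theta)=\theta^{k_i}\hat x_i(\rho-\theta).$$
By (6), $\sum_iq_if_i$ equals a rational function $g$ for small $\theta<0$. It is bounded as $\theta\uparrow0$, so $g$ is analytic at $0$. Define $m_{ij}=0$ for $j<k_i$, and
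$$m_{ij}=\int_0^\infty\frac{t^{j-k_i}}{(j-k_i)!}\,e^{-\rho t}x_i(t)\,dt\in[0,\infty]\qquad\text{for }j\ge k_i .$$

We prove by induction on $j$ that all $m_{ij}$ are finite. For $j=0$ this follows from $P(\rho)$. Assume it for the indices smaller than $j$, and set
$$r_{ij}(\theta)=\theta^{-j}\Big(f_i(\theta)-\sum_{l<j}m_{il}\theta^l\Big).$$
Then $r_{ij}(\theta)\to m_{ij}$ as $\theta\uparrow0$. This is clear for $j<k_i$. For $\nu=j-k_i\ge0$ it follows from monotone convergence, because
$$r_{ij}(\theta)=\int_0^\infty t^\nu E_\nu(\theta t)e^{-\rho t}x_i(t)\,dt,\qquad E_\nu(\tau)=\sum_{l\ge0}\frac{\tau^l}{(l+\nu)!},$$
and $E_\nu$ is positive and increasing, by the integral form of Taylor's remainder.

Also, $\theta r_{ij}=r_{i,j-1}-m_{i,j-1}\to0$. The function $\sum_iq_ir_{ij}$ is rational and $o(1/|\theta|)$, so it has no pole at $0$. Its limit $m_j:=\sum_iq_i(0)m_{ij}$ is thus finite, which completes the induction.

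Each $f_i$ therefore has the asymptotic expansion $\sum_jm_{ij}\theta^j$. Comparing coefficients in $\sum_iq_if_i=g$ gives, for $j\ge d$ and some constant $M$,
$$m_j\le|g_j|+M(m_{j-1}+\dots+m_{j-d}),$$
where $g_j$ are the Taylor coefficients of $g$ and $d=\deg p$. Hence $m_j$ grows at most exponentially. By Tonelli's theorem, $\theta^{k_i}\hat x_i(\rho-\theta)=\sum_jm_{ij}\theta^j$ is finite for small $\theta>0$. This proves Step 3.

By Step 1, $P$ holds on a half-line $(\rho,\infty)$. By Steps 2 and 3, the infimum of such $\rho$ cannot be finite. So $P$ holds everywhere, and Step 2 gives the result. $\square$

The next lemma is a version, for diagonal scalings, of the generic controllability of nonzero modes proved in [5].

**Lemma 15.** *In the setting of Section 4, let every follower be reachable from a leader. For all positive diagonal $D$ outside an algebraic hypersurface, $(D^{-1}A,B)$ has no nonzero uncontrollable eigenvalue.*

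*Proof.* A nonzero uncontrollable eigenvalue $\lambda$ gives a vector $w\ne0$, vanishing at the leaders, with $w^\top A=\lambda w^\top D$. Let $S$ be its support. Some arc enters $S$ from a node $j\notin S$, so $\sum_{i\in S}w_i[A]_{ij}=0$ is a nontrivial constraint. Up to scale, $w$ thus depends on at most $|S|-2$ complex parameters. The $|S|$ numbers $D_i=[w^\top A]_i/(\lambda w_i)$, $i\in S$, are rational functions of these parameters and of $\lambda$. Hence they satisfy a nontrivial polynomial equation. There are finitely many sets $S$. $\square$

The matched case of the last lemma rests on Godsil's observation about the signs of the inverse of a tree [4].

**Lemma 16.** *If $c$ is inner and $T_c$ is positive or matched, then the adjacency matrix of $T_c$ has a simple eigenvalue $\mu_c>0$ with a strictly positive eigenvector. In the positive case, $\mu_c$ is the spectral radius.*

*Proof.* The positive case is the Perron–Frobenius theorem.

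In the matched case, replace the tips of each star with two or more edges, of weights $b_j$, by one tip of weight $b=(\sum_jb_j^2)^{1/2}$. Eigenvectors with nonzero eigenvalue correspond bijectively: the value at the $j$-th old tip is $b_j/b$ times the value at the new one. So we may assume that the positive edges form a perfect matching.

Write the adjacency matrix as $P-N$, where $P\ge0$ carries the matching and $N\ge0$ the other edges. A walk that alternates between the two kinds of edges never backtracks, so in a tree it is a path. Hence $P^{-1}N$ is nilpotent. As $P^{-1}\ge0$,
$$(P-N)^{-1}=\sum_{k\ge0}(P^{-1}N)^kP^{-1}\ \ge\ P^{-1}(P+N)P^{-1}.$$
The last matrix is nonnegative and irreducible, since its graph is isomorphic to the tree. The Perron–Frobenius theorem, applied to $(P-N)^{-1}$, completes the proof. $\square$
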